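# Lossless Topology Reduction in Scattering Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scattering networks are infinite trees and must be pruned before they can be used. Wiatowski, Grohs, and Bölcskei, 2017, retain the operationally significant nodes, which are selected by the heuristic that the modulus non-linearity doubles bandwidth. The discarded features are in general non-zero. This paper asks whether they can be computed from the retained ones. For Weyl-Heisenberg filters with bandwidth parameter $R$ and spectral gap $\delta$, we show that this is possible for all input signals if and only if $R\le\delta$, in which case the first layer already suffices. For $R<\delta$, the discarded features are Hölder continuous functions of the retained ones, with exponent $2/3$. For smooth filters, no network of finite width attains a larger exponent, whatever its depth. For wavelets with dilation factor $r<\sqrt3$, pruning is lossy once the input bandwidth is large. Finally, for Weyl-Heisenberg filters with arbitrary $R$ and wavelets with $r<2$, we prove, under a mild decay condition, that finitely many operationally significant nodes determine a generic band-limited input signal exactly.

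## 1. INTRODUCTION

Scattering networks [1, 2] extract features by cascading band-pass filters and the modulus non-linearity, and by low-pass filtering the signal at every node. An implementation can evaluate only finitely many nodes. It is therefore of interest to know what is lost when the others are removed.

The usual pruning rule treats the modulus of a signal occupying a band of length $B$ as if it were band-limited to $[-B,B]$, see [3, Section IV-C]. Wiatowski, Grohs, and Bölcskei [4] call the surviving nodes operationally significant and classify the resulting topologies. For Weyl-Heisenberg (WH) filters, they find single-layer networks for $R\le\delta/2$, constant-width networks for $\delta/2<R<\delta$, and expanding-width networks for $R\ge\delta$. They point out that the rule rests on numerical evidence. In fact, the modulus of a band-limited signal is typically not band-limited, so the discarded nodes do carry energy. We ask whether they carry *information*: do the retained features determine the discarded ones?

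Existing results on truncation bound the energy in deep layers [4–9], and recent work measures expressivity by separation capacity [10]. Neither addresses whether two signals with the same retained features can have different discarded features. Wavelet phase retrieval [11] recovers signals from the unfiltered moduli, which are not part of the feature vector. The inversion procedure in [3, Section V] does start from the features, but is approximate. The closest result is Beurling's theorem, reported in [12], that a band-limited signal is determined by the in-band part of a monotone function of it. Stable recovery is known when that function has slope bounded above and below [13]. The function relevant here is the square root, whose slope is unbounded.

*Contributions.* We observe that Beurling's argument makes the bandwidth doubling rule exact as a statement about information, and we determine the optimal stability exponent, which is $2/3$ (Theorem 1). We then prove that WH pruning is lossless precisely for $R\le\delta$, and that wavelet pruning with $r<\sqrt3$ is lossy at large input bandwidths (Theorem 2). The transition to expanding width found in [4] thus marks the onset of information loss. The exponent $2/3$ carries over to the entire feature vector (Theorem 3). Finally, we show that a finite pruned network determines generic band-limited inputs, also in the lossy regimes (Theorem 4). We are not aware of an earlier exact recovery result for finite multi-layer wavelet scattering networks with band-limited outputs.

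## 2. PRUNED SCATTERING NETWORKS

We write $e_\xi(x):=e^{2\pi i\xi x}$, $\widehat f(\omega):=\int f e_{-\omega}$, $\operatorname{sinc}x:=\sin(\pi x)/(\pi x)$, and $\beta_n:=\binom{1/2}{n}$. The spectrum of $f$ is the support of $\widehat f$. The space $L^2_L$ consists of the $f\in L^2(\mathbb R)$ with spectrum in $[-L,L]$, and $P_L$ is the orthogonal projection onto it. An exponential sum is a finite linear combination of functions $e_\xi$.

We employ the two filter families of [4], with $g,\psi,\chi\in L^1(\mathbb R)\cap L^2(\mathbb R)$.

i) *WH filters:* For $R,\delta>0$, set $\omega_k:=\delta+kR$, $k\ge0$, and $\widehat{g_k}(\omega):=\widehat g(\omega-\omega_k)$, $k\ge1$. Here, $\widehat g$ is real, even, and non-zero exactly on $(-R,R)$.

ii) *Wavelets:* For $r>1$, set $\omega_k:=r^k$, $k\ge0$, and $\widehat{g_k}(\omega):=\widehat\psi(r^{-k}\omega)$, $k\ge1$. Here, $\widehat\psi$ is real and non-zero exactly on $(r^{-1},r)$.

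In both cases, $g_{-k}:=\overline{g_k}$, and
$$|\widehat\chi|^2+\sum_{k\ne0}|\widehat{g_k}|^2=1. \tag{1}$$
Thus, $\widehat{g_k}$ is non-zero exactly on $(\omega_{k-1},\omega_{k+1})$, an interval of length $B_k:=\omega_{k+1}-\omega_{k-1}$.

The sum $\sum_{k\in\mathbb Z}|\widehat g(\omega-\delta-kR)|^2$ is periodic and, by (1), tends to $1$ as $\omega\to\infty$. It therefore equals $1$, and the same argument applies to dilates of $\widehat\psi$. It follows that $\widehat\chi$ is non-zero exactly on $(-\omega_1,\omega_1)$. In the WH case, $|\widehat\chi(\omega)|=|\widehat g(\omega-\delta)|$ for $\omega\ge\delta$.

Nodes are indexed by paths $q=(k_1,\dots,k_n)$ of non-zero integers. Starting from $U[\emptyset]f:=f$ at the root, set
$$V[(q,k)]f:=(U[q]f)*g_k,\qquad U[(q,k)]f:=|V[(q,k)]f|.$$
These definitions also make sense for bounded $f$. For a set $T$ of paths, let $\Phi_T(f):=\{(U[q]f)*\chi\}_{q\in T}$, with $|||\cdot|||$ the norm of $\ell^2(T;L^2)$. We write $\Phi$ when $T$ contains all paths. The features in the subtree rooted at $q$ then form $\Phi(U[q]f)$. We shall use
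$$|||\Phi(f)-\Phi(\tilde f)|||\le\|f-\tilde f\|_2,\qquad |||\Phi(f)|||=\|f\|_2. \tag{2}$$
Both relations hold on $L^2(\mathbb R)$ for all filters in $L^1\cap L^2$ satisfying (1) and $\widehat\chi(0)\ne0$, see [8, Proposition 1.5] and [9, Theorem 1.4].

For inputs in $L^2_L$, the tree $T_{\rm sig}$ of *operationally significant nodes* consists of the root and the paths with
$$\omega_{|k_1|-1}\le L,\qquad \omega_{|k_{i+1}|-1}\le B_{|k_i|},\quad 1\le i<n. \tag{3}$$
For WH filters, this is the tree in [4, Section 5]. For wavelets, we apply the rule node by node, whereas the node counts in [4] use one bandwidth bound per layer. We call pruning *lossless on $L^2_L$* if
$$\Phi_{T_{\rm sig}}(f)=\Phi_{T_{\rm sig}}(\tilde f)\quad\Longrightarrow\quad\Phi(f)=\Phi(\tilde f),\qquad f,\tilde f\in L^2_L,$$
and *lossy* otherwise. Finally, $T_1$ denotes the root together with the first layer.

## 3. EXACT BANDWIDTH DOUBLING

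We start with a single node. The spectrum of a modulus is illustrated by the expansion, valid for real $|t|<1$,
$$|1+te_\nu|=(1+te_\nu)^{1/2}(1+te_{-\nu})^{1/2}=\sum_{n\in\mathbb Z}c_n(t)e_{n\nu},\qquad c_n(t):=\sum_{j\ge0}\beta_{|n|+j}\,\beta_j\,t^{|n|+2j}. \tag{4}$$
Arbitrarily high harmonics occur. Our first result shows that they are determined by the low ones.

**Theorem 1.** *Let $u,\tilde u\in L^2(\mathbb R)$ each have spectrum in an interval of length $B$, and set $d:=|u|-|\tilde u|$.*

*i) If $P_Bd=0$, then $d=0$. This implication fails for $P_\Omega$ whenever $\Omega<B$.*

*ii) For $\Omega>B$, there is a constant $C$, depending only on $\Omega/B$, such that*
$$\|d\|_2\le C\big(\|u\|_2^2+\|\tilde u\|_2^2\big)^{1/6}\,\|P_\Omega d\|_2^{2/3}. \tag{5}$$

*iii) For no $\Omega$ and no $\alpha>2/3$ does a bound $\|d\|_2\le C\|P_\Omega d\|_2^\alpha$ hold for all such $u,\tilde u$ of norm at most one.*

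*Proof.* Let $s:=|u|+|\tilde u|\ge|d|$. The function $ds=|u|^2-|\tilde u|^2$ lies in $L^2_B$.

i) The first claim is Beurling's argument [12]. If $P_Bd=0$, then
$$\int|d|^3\le\int d\cdot ds=\int(P_Bd)\,ds=0.$$
For $\Omega<B$, choose $\nu,\eta>0$ with $\nu-\eta>\Omega$ and $\nu+2\eta\le B$. Let $w\ge0$ be a non-zero Schwartz function with spectrum in $[-\eta,\eta]$. The signals $w(1\pm\frac12e_\nu)$ have different moduli. By (4), $P_\Omega$ maps both moduli to $c_0(\frac12)P_\Omega w$.

ii) By scaling, we may take $B=1$. Fix a Schwartz function $W\ge0$ with spectrum in $[1-\Omega,\Omega-1]$ and $W\ge1$ on $[0,1]$. Set $W_n:=W(\cdot-n)$ and $y:=P_\Omega d$. Since $dsW_n\in L^2_\Omega$, we have $\int d^2sW_n=\int y\,dsW_n$. The Cauchy-Schwarz inequality with weight $sW_n$ gives $\int d^2sW_n\le\int y^2sW_n$. Hence,
$$\Big(\int_n^{n+1}d^2\Big)^{3/2}\le\int_n^{n+1}|d|^3\le\int y^2sW_n\le\sigma_nY_n,$$
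where $\sigma_n:=\sup(sW_n^{1/2})$ and $Y_n:=\int y^2W_n^{1/2}$. Rapid decay of $W$ yields
$$\sum_nY_n\le C\|y\|_2^2,\qquad \sum_n\sigma_n^2\le C\sum_j\sup_{[j,j+1]}s^2\le C'\big(\|u\|_2^2+\|\tilde u\|_2^2\big).$$
For the last step, modulate $u$ into $L^2_{1/2}$ and use $\sup_{[j,j+1]}|u|^2\le\int_j^{j+1}(|u|^2+2|u||u'|)$ and $\|u'\|_2\le\pi\|u\|_2$, and do the same for $\tilde u$. Hölder's inequality now gives
$$\|d\|_2^2\le\sum_n\sigma_n^{2/3}Y_n^{2/3}\le\Big(\sum_n\sigma_n^2\Big)^{1/3}\Big(\sum_nY_n\Big)^{2/3},$$
which establishes (5).

iii) The following lemma forces $\alpha\le(2n+5/2)/(3n+2)$ for every $n$. ∎

**Lemma 1.** *Fix $n\ge1$. For small $h>0$, there are $u_h,\tilde u_h\in L^2_\eta$, where $\eta:=h^{1/(n+1)}$, of norm at most one and with $\tilde u_h\ge0$, such that $d_h:=|u_h|-\tilde u_h$ satisfies*
$$\|d_h\|_2\ge c\,h^{2n+5/2},\qquad \|P_\Omega d_h\|_2=\mathcal O(h^{3n+2}),\quad h\to0,$$
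*for some $c>0$ and every fixed $\Omega$.*

*Proof.* We construct two polynomials whose moduli differ by a function with $n$ vanishing moments. Let $m:=2n+2$ and $Q_0(x):=(1+x^2)^{n+1}$. For real polynomials $p$ of degree at most $n$ with small coefficients, set
$$D_p:=\sqrt{Q_0^2+p}-Q_0=\frac{p}{\sqrt{Q_0^2+p}+Q_0}=\mathcal O(|x|^{-n-2}).$$
The map $p\mapsto(\int x^jD_p)_{j=0}^{n-1}$, from a neighborhood of $0\in\mathbb R^{n+1}$ to $\mathbb R^n$, is continuously differentiable. Its derivative at $0$ is $p\mapsto(\int x^jp/(2Q_0))_j$. On polynomials of degree less than $n$, this derivative is given by a positive definite Gram matrix. The implicit function theorem therefore provides a small $p\ne0$ for which all $n$ moments vanish.

For $D:=D_p$, we have $\int|x|^n|D|<\infty$, and thus $|\widehat D(\omega)|\le C|\omega|^n$. The polynomial $Q_0^2+p$ is positive and monic, so it equals $|Q|^2$ on $\mathbb R$ for a monic complex polynomial $Q$ of degree $m$.

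Let $w\ge0$ be a Schwartz function in $L^2_1$ with $w(0)=1$, and set
$$a_h(x):=h^mQ(x/h)w(x),\qquad \tilde a_h(x):=h^mQ_0(x/h)w(x).$$
Both functions lie in $L^2_1$ and converge to $x^mw$ in $L^2$ as $h\to0$. The difference $b_h:=|a_h|-\tilde a_h=h^mD(\cdot/h)w$ satisfies
$$h^{-m-1/2}\|b_h\|_2\to\|D\|_2>0,\qquad |\widehat{b_h}(\omega)|\le Ch^{m+n+1}(1+|\omega|)^n.$$
Take $u_h:=c'\eta^{1/2}a_h(\eta\,\cdot)$ and $\tilde u_h:=c'\eta^{1/2}\tilde a_h(\eta\,\cdot)$ with a small constant $c'>0$. Then $\|d_h\|_2=c'\|b_h\|_2$, and
$$\|P_\Omega d_h\|_2=c'\|P_{\Omega/\eta}b_h\|_2=\mathcal O(h^{m+n+1}\eta^{-n-1/2})=\mathcal O(h^{m+n}).\qquad∎$$

The recovery in Theorem 1 i) can be carried out by convex optimization. Among non-negative $p\in L^1\cap L^2_B$, the function $p=|u|^2$ is the unique minimizer of $\int(\frac23p^{3/2}-p\,P_B|u|)$. Indeed, replacing $P_B|u|$ by $|u|$ does not change the integral, and the integrand is then minimized pointwise at $p=|u|^2$.

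## 4. LOSSLESS AND LOSSY NETWORK TOPOLOGIES

We now turn to the entire network. The next result holds for every prototype function and mother wavelet admitted in Section 2.

**Theorem 2.** *i) In the WH case with $R\le\delta$, the features $\Phi_{T_1}(f)$ determine $U[q]f$ for all $q\ne\emptyset$ and all $f\in L^2(\mathbb R)$. In particular, pruning is lossless on every $L^2_L$. If $R>\delta$, pruning is lossy for all $L\ge\delta+2R$.*

*ii) In the wavelet case, pruning is lossless if $L(r^2-1)\le r$. It is lossy if $r<\sqrt3$ and $L(r^2-1)\ge r^5$.*

*Proof.* If $B_{|k|}\le\omega_1$, then $(U[k]f)*\chi$ determines $P_{B_{|k|}}U[k]f$. By Theorem 1 i), it determines $U[k]f$, and hence the subtree rooted at $k$. For WH filters, $B_{|k|}\le\omega_1$ means $R\le\delta$. For wavelets, it holds for all significant $k$ if $L(r^2-1)\le r$. As the remaining first-layer nodes vanish on $L^2_L$, this proves the positive statements. We prove the negative statements in three steps.

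*Step 1: Choice of a beat frequency.* We find $k\ge1$ with $\omega_{k+1}\le L$ and $\nu_0\in(\omega_1,B_k]$ such that
$$(\omega_{l-1},\omega_{l+1}]\ \text{contains at most one multiple of }\nu_0\text{ whenever }\omega_{l-1}\le B_k. \tag{6}$$
In the WH case, take $k=1$ and $\nu_0=2R$. Only $l\le2$ occurs in (6), and $\omega_3=\delta+3R<2\nu_0$.

In the wavelet case, choose $k$ with $r^{k+1}\le L<r^{k+2}$. Then $B_k>L(r^2-1)r^{-3}\ge\omega_2$. Let $\nu_0$ be the largest $\omega_j$ not exceeding $B_k$. The highest interval in (6) is $(\nu_0,r^2\nu_0]\subset(\nu_0,3\nu_0)$, and the others lie in $(0,r\nu_0]\subset(0,2\nu_0)$.

*Step 2: Signals with equal significant features.* Choose $[\xi_0,\xi_0+\nu_0]\subseteq[\omega_{k-1},\omega_{k+1}]$ with $\omega_k$ in its interior. Set $\xi:=\xi_0+3\eta$ and $J:=[-2\eta,2\eta]$. Fix $\eta\in(0,\omega_1)$ so small that the following hold for all $\nu\in(\nu_0-7\eta,\nu_0-6\eta)$:

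a) $\xi+J\subset(\omega_{k-1},\omega_k)$ and $\xi+\nu+J\subset(\omega_k,\omega_{k+1})$.

b) $\nu-2\eta>\omega_1$.

c) Each interval in (6) meets at most one of the sets $n\nu+J$, $n\in\mathbb Z$.

Property c) follows from (6) because $n\nu+J\subset(n\nu_0-9n\eta,\,n\nu_0)$ for $n\ge1$.

For a Schwartz function $w\ge0$ with spectrum in $J$, define $f_t\in L^2_L$ by dividing the Fourier transform of $we_\xi(1+te_\nu)$ by $\widehat{g_k}$. (Products of such an envelope with a periodic signal are also used in [9, Section 4].) By a), $f_t=a+tb$, where $\chi$ annihilates $b$, and every $g_j$ with $j\ne k$ annihilates $a$ or $b$. Thus, $f_t$ and $f_{-t}$ have the same features outside the subtree rooted at $k$. By (4),
$$U[k]f_t=\sum_nc_n(t)\,we_{n\nu},\qquad c_n(-t)=(-1)^nc_n(t).$$
By b), $\chi$ passes only the term $n=0$. By c), $g_l$ passes at most one term when $(k,l)$ is significant, so that $U[(k,l)]f_t=U[(k,l)]f_{-t}$. Consequently, $\Phi_{T_{\rm sig}}(f_t)=\Phi_{T_{\rm sig}}(f_{-t})$.

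*Step 3: A discarded node that separates them.* The intervals $(m(\nu_0-7\eta),m(\nu_0-6\eta))$, $m\ge1$, cover a half-line. We can therefore fix $l\ge k$, $m\ge1$, and $\nu$ as in Step 2 such that $\nu/\eta$ is irrational and
$$\omega_{l-1}<m\nu<\omega_{l-1}+\eta.$$
Suppose that $f_t$ and $f_{-t}$ have the same feature at $(k,l)$ for all $w$ and $t$. Let $w_0:=1+\epsilon(e_\eta+e_{-\eta})$ with small $\epsilon>0$. Take $w=w_0\varphi(\cdot/X)$, where $\varphi\ge0$ is a band-limited Schwartz function with $\varphi(0)=1$. Dominated convergence as $X\to\infty$ shows that
$$F_t:=\big|(w_0|1+te_\nu|)*g_l\big|*\chi\quad\text{satisfies}\quad F_t=F_{-t}.$$

The filter $g_l$ blocks all frequencies up to $m\nu-\eta$. Since $\nu+2\eta<B_l$, its Fourier transform is non-zero on $[m\nu,(m+1)\nu+\eta]$. Hence, uniformly on $\mathbb R$,
$$(w_0|1+te_\nu|)*g_l=t^me_{m\nu}\big(A_0+te_\nu A_1+\mathcal O(t^2)\big),$$
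where
$$A_0=a_0(1+\rho\epsilon e_\eta),\qquad A_1=\epsilon b_{-1}e_{-\eta}+b_0+\epsilon b_1e_\eta.$$
The numbers $a_0,\rho,b_{-1},b_0,b_1$ are real, non-zero, and independent of $\epsilon$ and $t$. For small $\epsilon$, the function $A_0$ is bounded away from zero. With $H:=A_1\overline{A_0}/|A_0|$, we obtain
$$F_t=|t|^m\big(|A_0|+t\operatorname{Re}(e_\nu H)+\mathcal O(t^2)\big)*\chi,$$
and therefore $\operatorname{Re}(e_\nu H)*\chi=0$.

Expand $H=\sum_nh_ne_{-n\eta}$, which converges absolutely. The frequencies $\pm(\nu-n\eta)$ are distinct, so $h_n=0$ whenever $|\nu-n\eta|<\omega_1$. As $\eta<\omega_1<\nu$, this applies to at least two indices $n\ge1$. On the other hand, $\overline{A_0}/|A_0|=\pm(1+\rho\epsilon e_{-\eta})^{1/2}(1+\rho\epsilon e_\eta)^{-1/2}$ gives
$$h_n=\pm\epsilon^n\rho^{n-1}\big(b_0\rho\beta_n+b_{-1}\beta_{n-1}\big)+\mathcal O(\epsilon^{n+2}),\qquad n\ge1.$$
The ratio $\beta_n/\beta_{n-1}=\frac3{2n}-1$ is strictly decreasing, so the bracket vanishes for at most one $n$. Letting $\epsilon\to0$ yields a contradiction. ∎

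The optimal networks identified in [4, Section 7] have $\delta/2<R<\delta$. By Theorem 2, all their layers beyond the first are functions of the first-layer features. These features, together with the root, even determine the input if its spectrum has no holes. The proof is a continuous version of the sequential extrapolation in [14].

**Corollary 1.** *Consider WH filters with $R\le\delta$, and let $f\in L^2(\mathbb R)$ have spectrum equal to $[-L,L]$ or to $\mathbb R$. If $\tilde f\in L^2(\mathbb R)$ and $\Phi_{T_1}(\tilde f)=\Phi_{T_1}(f)$, then $\tilde f=f$.*

*Proof.* The root feature shows that the Fourier transforms agree on $[-\omega_1,\omega_1]$. Suppose they agree on $[0,\omega_k]$. By Theorem 2, $u:=f*g_k$ and $\tilde u:=\tilde f*g_k$ have the same modulus. We show that $u=\tilde u$, which extends the agreement to $[0,\omega_{k+1}]$. This is clear if $u=0$.

Otherwise, set $a:=u-\tilde u$ and $b:=u+\tilde u$, and suppose that $a\ne0$. The function $a\bar b$ is purely imaginary, so its spectrum is symmetric. By Titchmarsh's theorem [15], convex hulls of compact supports add under convolution. The convex hulls of the spectra of $a$ and $b$ thus have the same midpoint. The hull for $b$ starts at $\omega_{k-1}$, so its midpoint is at most $\omega_k$. The hull for $a$ is a non-degenerate subinterval of $[\omega_k,\omega_{k+1}]$, a contradiction. Negative frequencies are treated in the same way. ∎

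## 5. STABLE RECOVERY OF THE DISCARDED FEATURES

Next, we quantify how errors in the retained features affect the discarded ones. The constant below does not depend on the bandwidth of the input.

**Theorem 3.** *Consider WH filters with $R<\delta$. There is a constant $C$ such that all $f,\tilde f\in L^2(\mathbb R)$ of norm at most one satisfy*
$$|||\Phi(f)-\Phi(\tilde f)|||\le C\,|||\Phi_{T_1}(f)-\Phi_{T_1}(\tilde f)|||^{2/3}. \tag{7}$$
*If $\widehat g\in C^\infty(\mathbb R)$, the exponent $2/3$ cannot be increased. This remains so if $T_1$ is replaced by any set $T$ of paths whose second indices are bounded.*

*Proof.* Let $\Delta:=|||\Phi_{T_1}(f)-\Phi_{T_1}(\tilde f)|||\le2$ and $d_k:=U[k]f-U[k]\tilde f$. Fix $\Omega\in(2R,\delta+R)$. As $|\widehat\chi|$ is bounded below on $[-\Omega,\Omega]$, we have $\sum_k\|P_\Omega d_k\|_2^2\le C\Delta^2$. By (2), (5), and Hölder's inequality,
$$|||\Phi(f)-\Phi(\tilde f)|||^2\le\Delta^2+\sum_k\|d_k\|_2^2\le\Delta^2+C\Big(\sum_k\big(\|f*g_k\|_2^2+\|\tilde f*g_k\|_2^2\big)\Big)^{1/3}\Delta^{4/3}.$$
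By (1), the last sum is at most $2$, which proves (7).

For optimality, take $u_h,\tilde u_h$ from Lemma 1. Define $f_h,\tilde f_h$, with spectra in $I:=[\omega_1-\eta,\omega_1+\eta]$, by
$$f_h*g_1=e_{\omega_1}u_h,\qquad \tilde f_h*g_1=e_{\omega_1}\tilde u_h.$$
Their norms are at most $2$ for small $h$, since $|\widehat{g_1}(\omega_1)|=1$. Apart from $g_1$, only $\chi$ and $g_2$ pass frequencies in $I$. As $\widehat g$ vanishes to infinite order at $\pm R$, both $\widehat\chi$ and $\widehat{g_2}$ are $\mathcal O(h^M)$ on $I$ for every $M$.

Choose $\Omega$ such that $[-\Omega,\Omega]$ contains the spectra of $\chi$ and of all $g_l$ with $l$ a second index in $T$. Applying (2) to the subtrees rooted at $2$ and at these nodes $(1,l)$ gives
$$|||\Phi_T(f_h)-\Phi_T(\tilde f_h)|||\le\|P_\Omega d_h\|_2+\mathcal O(h^{3n+2})=\mathcal O(h^{3n+2}).$$
For small $h$, the spectrum of $U[1]\tilde f_h=\tilde u_h$ lies in $[-\delta,\delta]$. Hence, $U[(1,l)]\tilde f_h=0$ and $U[(1,l)]f_h=|d_h*g_l|$ for all $l$. By (1) and (2),
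$$|||\Phi(f_h)-\Phi(\tilde f_h)|||^2\ge\|d_h*\chi\|_2^2+\sum_{l\ne0}\|d_h*g_l\|_2^2=\|d_h\|_2^2\ge c^2h^{4n+5}.$$
Testing with $f_h/2$ and $\tilde f_h/2$ shows that any valid exponent is at most $(2n+5/2)/(3n+2)$. Letting $n\to\infty$ completes the proof. ∎

For such filters, the significant nodes beyond the first layer thus add no information and do not improve the stability exponent.

## 6. RECOVERY OF GENERIC INPUT SIGNALS

The signals used to prove lossiness in Theorem 2 are special. We now show that a finite part of $T_{\rm sig}$ determines a generic input, and hence all of its features. Let $T_*\subseteq T_{\rm sig}$ consist of the root and the paths with
$$\omega_{|k_1|}<L,\qquad k_{i+1}\ge1,\quad \omega_{k_{i+1}}\le\omega_{|k_i|+1}-\omega_{|k_i|},\quad1\le i<n. \tag{8}$$
For WH filters, $T_*\subseteq T_1$. For wavelets with $r<2$, condition (8) implies $|k_1|>k_2>\dots>k_n$. In both cases, $T_*$ is finite.

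**Theorem 4.** *Consider WH filters with $g(x)=\mathcal O(|x|^{-2})$, or wavelets with $r<2$ and $\psi(x)=\mathcal O(|x|^{-2})$. For every $L>0$, there is a dense $G_\delta$ set $\mathcal G\subseteq L^2_L$ such that*
$$f\in\mathcal G,\quad\tilde f\in L^2_L,\quad\Phi_{T_*}(f)=\Phi_{T_*}(\tilde f)\qquad\Longrightarrow\qquad f=\tilde f.$$

The proof uses the classical principle that a strong carrier makes a single sideband recoverable from the envelope [16]. Lemma 2 shows that the carrier need only be present on a sequence of distant intervals. Its last step is in the spirit of oscillation theorems for functions with a spectral gap [17]. Lemma 3 shows that a carrier can be produced at every node.

**Lemma 2.** *For $0<\theta_1<\theta_2<\Omega$, there is a $\kappa>0$ with the following property. Let $u\in L^2\cap L^\infty$ satisfy $\sup_{[X,6X]}|Xu-1|<\kappa$ for arbitrarily large $X$. If $d\in L^2$ has spectrum in $[\theta_1,\theta_2]$ and $P_\Omega|u+d|=P_\Omega|u|$, then $d=0$.*

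*Proof.* Fix $0<\gamma<\min\{\theta_1,\Omega-\theta_2\}$. Let $K$ be a Schwartz function with $\widehat K=1$ on $[\theta_1,\theta_2]$ and $\widehat K=0$ on $(-\infty,0]$. Let $W$ be a multiple of $\operatorname{sinc}^4(\gamma x/2)+\operatorname{sinc}^4((\gamma x-1)/2)$ with $W\ge|K|$. The spectrum of $W$ lies in $[-\gamma,\gamma]$. For large $X$ as in the hypothesis, set
$$E:=Xu-1,\qquad D:=Xd,\qquad\Delta:=|1+E+D|-|1+E|.$$
Then $\Delta*W=0$ and $D*W=0$.

We first show that $D$ is small on $[2X,5X]$. The functions $M_\pm:=|1+D|\pm(1+\operatorname{Re}D)$ are non-negative, and $M_-\le\Delta-\operatorname{Re}D+2|E|$. We have $|E|<\kappa$ on $[X,6X]$, $E=\mathcal O(X)$ everywhere, and $W=\mathcal O(|x|^{-4})$. For large $X$, it follows that on $[2X,5X]$,
$$M_-*W\le3\kappa\|W\|_1,\qquad M_+*W=M_-*W+2\|W\|_1.$$
Now $D=2i(\operatorname{Im}D)*K$ and $(\operatorname{Im}D)^2=M_-M_+$. The Cauchy-Schwarz inequality yields
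$$|D|\le2\,|\operatorname{Im}D|*W\le2\|W\|_1\sqrt{3\kappa(3\kappa+2)}\quad\text{on }[2X,5X].$$
Fix $\kappa$ so small that $|E|+|D|\le1/8$ there. The gradient $z/|z|$ of the modulus satisfies $|z/|z|-1|\le2|z-1|$. Hence, $|\Delta-\operatorname{Re}D|\le|D|/4$ on $[2X,5X]$.

Next, we show that $d$ is exponentially small on $[3X,4X]$. Consider
$$G:=(|u+d|-|u|)\operatorname{Re}d-\tfrac12\operatorname{Re}(d^2).$$
We have $|G|\le\frac32|d|^2$ everywhere and, by the preceding estimate, $G\ge\frac14|d|^2$ on $[2X,5X]$. The spectral assumptions imply that $\widehat G=0$ on $[-\gamma,\gamma]$.

Let $n:=\lfloor\gamma X\rfloor$ and $S(x):=\operatorname{sinc}^{2n}(\gamma x/n)$. The spectrum of $S$ lies in $[-\gamma,\gamma]$, so $G*S=0$. Moreover, $S\ge0$, $S(x)\le\pi^{-2n}$ for $|x|\ge X$, and $S\ge1/2$ on $[-1,1]$ for large $X$. Evaluating $G*S$ at $x_0\in[3X,4X]$ gives
$$\frac18\int_{x_0-1}^{x_0+1}|d|^2\le\frac32\,\pi^{-2n}\|d\|_2^2.$$
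The mean of $|d|^2$ over $[3X,4X]$ is therefore $\mathcal O(\pi^{-2\gamma X})$. By Jensen's inequality, $\int_{3X}^{4X}\log|d|\le-cX^2$ for a fixed $c>0$ and arbitrarily large $X$. Consequently,
$$\int_{\mathbb R}\frac{\big|\log|d(x)|\big|}{1+x^2}\,\mathrm dx=\infty.$$
By the Paley-Wiener theorem [18, Theorem XII], this integral is finite for every non-zero $L^2$ function with spectrum in a half-line. Thus, $d=0$. ∎

**Lemma 3.** *For the filters in Theorem 4, let $q\in T_*$ have last index $k$, and set $I_q:=\operatorname{sgn}(k)\,(\omega_{|k|-1},\omega_{|k|})$. Every exponential sum $H$ with frequencies in $I_q$ is a uniform limit of functions $V[q]F$, where the $F$ are exponential sums with frequencies in $(-L,L)$.*

*Proof.* In the first layer, it suffices to divide the coefficients of $H$ by the corresponding values of $\widehat{g_k}$. Deeper nodes occur only for wavelets. Suppose the claim holds for $q$, let $(q,l)\in T_*$, and let $H\ne0$ have frequencies in $(\omega_{l-1},\omega_l)$. Let $H_1$ have the same frequencies and satisfy $H_1*g_l=H$. By $r<2$ and (8), the largest frequency $\lambda$ of $H_1$ obeys
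$$\lambda/2<\omega_{l-1}\le r^{|k|-1}(r-1)=|I_q|. \tag{9}$$

Write $-8H_1=c^2e_\lambda(1+Y)$, with $c\in\mathbb C$ and $Y$ an exponential sum with negative frequencies. The formal square root $ce_{\lambda/2}\sum_j\beta_jY^j$ has finitely many terms of positive frequency. Let $Z$ be their sum. Then $Z$ has frequencies in $(0,\lambda/2]$, and all frequencies of $Z^2+8H_1$ are at most $\lambda/2$. Uniformly on $\mathbb R$,
$$|1+\tau Z|=1+\tau\operatorname{Re}Z+\frac{\tau^2}8\big(2|Z|^2-Z^2-\overline Z^2\big)+\mathcal O(\tau^3).$$
By (9), $g_l$ annihilates all explicit terms except $Z^2$, and $Z^2*g_l=-8H$. Hence, $\tau^{-2}|1+\tau Z|*g_l\to H$ uniformly as $\tau\to0$.

Again by (9), the frequencies of $\tau^{-2}e_\xi(1+\tau Z)$ lie in $I_q$ for a suitable $\xi$. This function is therefore a uniform limit of functions $V[q]F$. The claim for $(q,l)$ follows because $u\mapsto|u|*g_l$ is continuous in the supremum norm. ∎

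*Proof of Theorem 4.* Let $q\in T_*\setminus\{\emptyset\}$ have last index $\pm k$, $k\ge1$. Let $\Omega_q$ be the smallest $\omega_j$, $j\ge1$, that exceeds $\omega_{k+1}-\omega_k$. By (8), $(q,l)\in T_*$ exactly when $l\ge1$ and $\omega_l<\Omega_q$. Choose $\xi_q\in I_q$ with $\omega_{k+1}-|\xi_q|<\Omega_q$. Let $\kappa_q$ be the constant of Lemma 2 for
$$\theta_1=\omega_k-|\xi_q|,\qquad\theta_2=\omega_{k+1}-|\xi_q|,\qquad\Omega=\Omega_q.$$
For $N\in\mathbb N$, define
$$\mathcal G_{q,N}:=\Big\{f\in L^2_L\ \Big|\ \sup_{[X,6X]}|X\,V[q]f-e_{\xi_q}|<\kappa_q\ \text{ for some }X>N\Big\}.$$
This set is open, because $V[q]$ is continuous from $L^2$ to $L^\infty$.

To show that it is dense, it suffices to approximate a Schwartz function $f_0\in L^2_L$. Lemma 3 provides $F$ with $\|V[q]F-e_{\xi_q}\|_\infty<\kappa_q/2$. Let $\varphi$ be a band-limited Schwartz function with $\varphi(0)=1$, and set $\varphi_X:=\varphi(\cdot/X^{3/2})$. For large $X$, the function $f_X:=f_0+X^{-1}F\varphi_X$ lies in $L^2_L$, and $\|f_X-f_0\|_2=\mathcal O(X^{-1/4})$. Positive homogeneity of $V[q]$ and the reverse triangle inequality give
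$$|X\,V[q]f_X-V[q]F|\le\big(X|f_0|+\|F\|_\infty|1-\varphi_X|\big)*\Gamma,\qquad\Gamma:=|g_{k_1}|*\dots*|g_{k_n}|.$$
Since $\Gamma(x)\le C/(1+x^2)$, the right-hand side tends to zero uniformly on $[X,6X]$. Thus, $f_X\in\mathcal G_{q,N}$ for large $X$. By Baire's theorem, $\mathcal G:=\bigcap_{q,N}\mathcal G_{q,N}$ is a dense $G_\delta$ set.

Now let $f\in\mathcal G$ and $\Phi_{T_*}(f)=\Phi_{T_*}(\tilde f)$. We prove, by induction from the leaves of $T_*$, that
$$P_{\Omega_q}U[q]f=P_{\Omega_q}U[q]\tilde f,\qquad q\in T_*\setminus\{\emptyset\}. \tag{10}$$
Set $v:=U[q]f$ and $\tilde v:=U[q]\tilde f$. The feature at $q$ shows that their Fourier transforms agree on $[0,\omega_1]$. Suppose they agree on $[0,\omega_l]$, where $\omega_l<\Omega_q$. Then $q':=(q,l)\in T_*$, and $(\tilde v-v)*g_l$ has spectrum in $[\omega_l,\omega_{l+1}]$. By (10) for $q'$ and the definition of $\mathcal G$, Lemma 2 applies to
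$$u=e_{-\xi_{q'}}\,(v*g_l),\qquad d=e_{-\xi_{q'}}\,\big((\tilde v-v)*g_l\big).$$
Hence $d=0$, and the Fourier transforms agree on $[0,\omega_{l+1}]$. Repeating this step gives agreement on $[0,\Omega_q]$. As $v$ and $\tilde v$ are real, (10) follows.

Finally, the same extension step applies at the root, with $v=f$ and $\tilde v=\tilde f$, as long as $\omega_l<L$. It gives agreement on $[0,L]$. Using the nodes $-l$ and applying Lemma 2 to complex conjugates gives agreement on $[-L,0]$. Therefore, $f=\tilde f$. ∎

Unlike Theorem 3, Theorem 4 is a uniqueness result and provides no stability estimate. We have not decided whether it extends to wavelets with $r\ge2$, or whether wavelet pruning is lossy for $r\ge\sqrt3$.
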